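# Q-SLED: Minimax Regret of Quantum Sparse Linear Bandits via Layered Designs and Harmonic Probing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the minimax regret of sparse linear bandits with quantum reward oracles. The unknown parameter has at most $s$ nonzero coordinates out of $d$, and each of $T$ oracle queries is charged the gap of the queried action.

We propose **Q-SLED**, an elimination algorithm that uses quantum mean estimation only as a black box. On every compact action set, with no restricted eigenvalue, smoothing or signal-strength assumption, it achieves

$$R(T)\le\widetilde{\mathcal O}\big((d+s\sqrt d)\log T\big).$$

A lower bound against learners with quantum memory matches this up to logarithmic factors. In particular, all sparsity levels $s\le\sqrt d$ have the same worst-case rate. We also show that the rate is $s^{3/2}$ on the hypercube and $s\sqrt d$ on the Euclidean ball, closing a factor-$s$ gap in each case.

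## 1 Introduction

In a stochastic linear bandit, an action $x\in\mathbb R^d$ earns mean reward $x^\top\theta^\star$. When $\theta^\star$ is $s$-sparse, classical algorithms attain regret $\widetilde{\mathcal O}(\sqrt{sdT})$ on general action sets [Abbasi-Yadkori et al., 2012].

Quantum mean estimation (QME) makes the dependence on $T$ polylogarithmic. For dense parameters, Wan et al. [2023] obtained regret $\widetilde{\mathcal O}(d^2)$. The optimal dimension dependence is now known to be $d^{3/2}$ [Hikima et al., 2024, Liu et al., 2026a,b], and a lower bound of order $d$ holds already with $d$ actions [Liu et al., 2026a, Hu et al., 2026b].

For sparse parameters, Hu [2026] states the bound $\widetilde{\mathcal O}(s\kappa^{-2}\sqrt{\log d}\,\log T)$ for Q-SOFUL. It assumes that the played actions have restricted eigenvalue $\kappa>0$ at every epoch. The first Gram matrix has rank at most one, so this hypothesis fails whenever the support has two or more coordinates. Hu et al. [2026a] avoid such hypotheses on two particular action sets, the cube and the ball. Their bounds differ by a factor of $s$, and their lower bounds cover learners that keep only classical data between estimation stages. On arbitrary action sets, the best assumption-free guarantee we know of is the dense rate $d^{3/2}$.

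This paper settles these cases. Our algorithm, **Q-SLED** (Quantum Sparse Layered Elimination by Design):

- writes each action as an average of design points, with the large coefficients confined to sets from a small family,
- learns the rewards in $L_1$ on all sets of that family at once, using a harmonic schedule of QME accuracies,
- shrinks the largest surviving gap by a constant factor per epoch, at regret $\widetilde{\mathcal O}(d+s\sqrt d)$.

The table compares rates for bounded rewards. Logarithms and the cap at $T$ are omitted.

| Action set | Earlier upper bound | Earlier lower bound | Minimax rate (Theorems 1–3) |
|---|---|---|---|
| arbitrary | $d^{3/2}$ | $d$, and $d^{3/2}$ if $s=d$ | $d+s\sqrt d$ |
| cube | $s^2$ | $s$ | $s^{3/2}$ |
| ball | $s\sqrt d$ | $\sqrt d$ | $s\sqrt d$ |

We also find the rate for action sets with room for constant-size perturbations in every coordinate, the setting that motivates smoothed exploration. All results concern queries: Q-SLED is not computationally efficient, and we do not optimize powers of logarithms.

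## 2 Preliminaries and problem setup

### 2.1 Query-budget sparse linear bandits

The learner knows a nonempty compact set $\mathcal A\subset\mathbb R^d$, a budget $T$, and an integer $1\le s\le d$. We assume only

$$|\operatorname{supp}\theta^\star|\le s,\qquad |x^\top\theta^\star|\le1\quad(x\in\mathcal A).\tag{1}$$

The letters $C,c$ denote positive universal constants that may change between lines. We write $|v|$ for the Euclidean norm. The notation $\widetilde{\mathcal O}$ hides fixed powers of logarithms.

### 2.2 Quantum mean estimation oracle model

We use the primitive of Hu [2026]. Amplitude estimation supplies it for bounded rewards [Brassard et al., 2002, Montanaro, 2015].

**Assumption 1.** *For $x\in\mathcal A$ and $\varepsilon,\delta\in(0,1/2]$, one can estimate $x^\top\theta^\star$ within $\varepsilon$, with probability at least $1-\delta$, using at most $C\varepsilon^{-1}\log(1/\delta)$ queries at $x$.*

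The errors may be biased.

### 2.3 Query regret

If query $t$ is made at $x_t$, the regret is

$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal A}x^\top\theta^\star-x_t^\top\theta^\star\Big).$$

### 2.4 Probes and failure probabilities

Fix a scale $\Delta\in(0,4]$. A *probe* of actions $(z,z')$ with accuracy $\varepsilon\in(0,1]$ estimates $(z-z')^\top\theta^\star/\Delta$ within $\varepsilon$, by two QME calls of accuracy $\Delta\varepsilon/8$. Its *price* is $1/\varepsilon$.

Each subroutine below has a deterministic bound $P$ on its total price. Give each QME call failure probability $\delta/(2P)$. Then all probes are accurate with probability at least $1-\delta$, and the number of queries is at most

$$C\,(P/\Delta)\log(2P/\delta).\tag{2}$$

## 3 The Q-SLED algorithm

### 3.1 Layered designs

Let $\mathcal B$ be a finite set of actions of affine dimension $n\ge1$. Fix $x_0\in\mathcal B$, and let $\mathcal K$ be the convex hull of $\pm(\mathcal B-x_0)$. Put $\Lambda=C\log^6(2n)$ with $C$ large.

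A *layer* consists of a finite probability space $(\Omega,\mu)$, maps $z,z':\Omega\to\mathcal B$, a scale $u\in[1,2\sqrt n]$, and a nonempty family $\mathcal S$ of subsets of $\Omega$ such that

$$\log(2|\mathcal S|)\le\Lambda u,\qquad\mu(S)\le\Lambda u^2/n\quad(S\in\mathcal S).\tag{3}$$

**Lemma 1** (Layered design). *There are at most $\Lambda$ layers, indexed by $j$, with the following property. Every $x\in\mathcal B$ has sets $S_{x,j}\in\mathcal S_j$ and functions $\psi_{x,j}$ such that*

$$|\psi_{x,j}|\le\Lambda\frac n{u_j}\mathbf 1_{S_{x,j}},\qquad x-x_0-\sum_j\mathbb E_{\mu_j}[\psi_{x,j}(z-z')]\in\tfrac1{48}\mathcal K.\tag{4}$$

An ordinary $G$-optimal design [Kiefer and Wolfowitz, 1960] gives coefficients with second moment at most $n$. They exceed $n/u$ only on a set of measure at most $u^2/n$. The new part of Lemma 1 is that $e^{\widetilde{\mathcal O}(u)}$ such sets suffice for all actions. The proof is in Appendix A.

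### 3.2 Harmonic probing

Consider a finite probability space of pairs $(z,z')$ on which $f=(z-z')^\top\theta^\star/\Delta$ is bounded by one in absolute value. Let $\mathcal F$ be the class of all such bounded functions generated by $s$-sparse vectors.

The routine **Fit** draws $m$ independent pairs and probes the $i$th with accuracy $i/m$. It returns any member of $\mathcal F$ consistent with all answers, or zero if there is none. Its price is at most $m(1+\log m)$.

The routine **Patch** takes a family $\mathcal S$ and starts from the estimate $g=0$. It repeatedly finds a union of $q$ members of $\mathcal S$ on which $g$ has nearly maximal error, runs Fit on that union, and halves $q$. Appendix B gives its parameters.

### 3.3 Elimination

The routine **Shrink**$(\mathcal B,\Delta)$ applies when the mean rewards in $\mathcal B$ differ by at most $\Delta$. A singleton is returned unchanged. Otherwise, Shrink builds the layers of Lemma 1 and runs Patch on layer $j$ with target error $\alpha_j=u_j/(48\Lambda^2n)$, obtaining $g_j$. It returns

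$$\Big\{x\in\mathcal B:\hat f(x)\ge\max_{\mathcal B}\hat f-\tfrac1{12}\Big\},\qquad\hat f(x)=\sum_j\mathbb E_{\mu_j}[\psi_{x,j}g_j].\tag{5}$$

### 3.4 Algorithm 1

> **Input:** $\mathcal A$, $s$, $T$, $\delta$.
>
> 1. Let $\mathcal B_1\subseteq\mathcal A$ be a finite $1/T$-net for the norm with unit ball $\operatorname{conv}(\pm\mathcal A)$. Set $\Delta_1=2$ and $K=\lceil\log_6(2T)\rceil$.
> 2. For $k=1,\dots,K$, compute $\mathcal B_{k+1}=\mathrm{Shrink}(\mathcal B_k,\Delta_k)$ with failure probability $\delta/K$, and set $\Delta_{k+1}=\Delta_k/6$.
> 3. Spend the remaining queries at any action in $\mathcal B_{K+1}$.
>
> Stop whenever the budget is exhausted.

The outer loop is standard phased elimination, used with quantum oracles by Liu et al. [2026a,b].

## 4 Performance analysis

### 4.1 Estimation guarantees

In the next two lemmas, the conclusion holds whenever all probes are accurate, outside a sampling event of probability at most $\delta$.

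**Lemma 2** (Fit). *Fit returns $g$ with*

$$\mathbb E_\mu|f-g|\le C\,\frac{s\log(3dm)+\log(1/\delta)}m.$$

*Hence $L_1$ accuracy $\varepsilon\le1$ has price $\widetilde{\mathcal O}(s/\varepsilon)$.*

**Lemma 3** (Patch). *Suppose $\mu(S)\le p$ for all $S\in\mathcal S$, and let $0<\alpha\le\min\{p,1\}$. At price $\widetilde{\mathcal O}\big((\log(2|\mathcal S|)+sp)/\alpha\big)$, Patch returns $g$ with $\int_S|f-g|\,d\mu\le\alpha$ for every $S\in\mathcal S$.*

**Lemma 4** (Shrink). *Shrink uses $\widetilde{\mathcal O}((n+s\sqrt n)/\Delta)$ queries, all in $\mathcal B$. The hidden logarithms involve only $d$ and $1/\delta$. With probability at least $1-\delta$, it keeps every best action of $\mathcal B$, and every kept action is within $\Delta/6$ of the best.*

These lemmas are proved in Appendix B.

### 4.2 Main regret bound

**Theorem 1** (Query regret of Q-SLED). *Under (1) and Assumption 1, for every $\delta\in(0,1/2]$, with probability at least $1-\delta$,*

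$$R(T)\le C\,(d+s\sqrt d)\,\log(2T)\,\log^C\!\Big(\frac{2d\log(2T)}\delta\Big).$$

*Taking $\delta=1/(2T)$ gives $\mathbb E R(T)=\widetilde{\mathcal O}(\min\{T,d+s\sqrt d\})$.*

*Proof sketch.* The full proof is in Appendix C.

*Step 1 (Design).* By (4), a layer of scale $u$ needs $L_1$ error about $u/d$ on each of its sets.

*Step 2 (Estimation).* By (3) and Lemma 3, this has price about $d+su$. Since $u\le2\sqrt d$, the price is $\widetilde{\mathcal O}(d+s\sqrt d)$.

*Step 3 (Cancellation).* In epoch $k$, a unit of price takes $\widetilde{\mathcal O}(1/\Delta_k)$ queries, each with gap at most $\Delta_k$. The scale cancels, as in Wan et al. [2023] and Hu [2026].

*Step 4 (Summation).* There are $O(\log 2T)$ epochs. □

Polynomial dependence on $d$ can be avoided when the action set contains a cube.

**Theorem 2** (Dimension-free bounds). *Assume (1) and Assumption 1.*

1. *If $\mathcal A=[-1,1]^d$, some algorithm has $\mathbb ER(T)=\widetilde{\mathcal O}(s^{3/2})$.*
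2. *If $[-\frac12,\frac12]^d\subseteq\mathcal A\subseteq[-1,1]^d$, some algorithm has $\mathbb ER(T)=\widetilde{\mathcal O}(\min\{T,\ s^{3/4}\sqrt T,\ d+s\sqrt d\})$.*

*The hidden factors are polylogarithmic in $d$ and $T$.*

## 5 Lower bounds

Here the learner may keep a finite-dimensional quantum memory and make measurements with finitely many outcomes. In each round it chooses $x_t$ classically and applies $O_{x_t}$ or its inverse, possibly controlled by a qubit. Rewards are $\pm1$. For $r=x^\top\theta^\star$, the oracle $O_x$ is the real rotation with

$$O_x|0\rangle=\sqrt{(1+r)/2}\,|0\rangle+\sqrt{(1-r)/2}\,|1\rangle.\tag{6}$$

**Theorem 3** (Minimax lower bounds). *Let $1\le s\le d$ and $T\ge1$. In each case below, every learner has $\mathbb ER(T)\ge cD/\log(2d)$ for some $\theta^\star$ satisfying (1).*

- *(a) For some convex $\mathcal A\subseteq[-1,1]^d$: $D=\min\{T,d+s\sqrt d\}$.*
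- *(b) For $s\ge2$ and some convex $\mathcal A$ with $[-\frac12,\frac12]^d\subseteq\mathcal A\subseteq[-1,1]^d$: $D=\min\{T,s^{3/4}\sqrt T,d+s\sqrt d\}$.*
- *(c) For $\mathcal A=[-1,1]^d$: $D=\min\{T,s^{3/2}\}$.*
- *(d) For the Euclidean unit ball: $D=\min\{T,s\sqrt d\}$.*

*In (a)–(c) one can take $\|\theta^\star\|_1\le1$.*

Cases (a)–(c) match Theorems 1 and 2. Case (d) matches the $\widetilde{\mathcal O}(s\sqrt d)$ upper bound of Hu et al. [2026a, Theorem 5.3]. Case (b) shows that, on general action sets, room for smoothing cannot guarantee regret polylogarithmic in both $d$ and $T$, even for $s=2$. The proof is in Appendix D.

## A Proof of the layered design lemma

Identify the span of $\mathcal X=\mathcal B-x_0$ with $\mathbb R^n$. By John's theorem, we may choose coordinates in which $n^{-1/2}B_2^n\subseteq\mathcal K\subseteq B_2^n$.

Put $\eta=c_0n^{-4}$ and $L=\log(1/\eta)$, where $c_0$ is a small universal constant. The constants $C$ in this appendix do not depend on $c_0$. Let $t^*$ be the least power of two that is at least $\sqrt n$, and let $\mathcal T=\{1,2,4,\dots,t^*\}$. Then $|\mathcal T|\le L$.

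### A.1 Decomposition into stable laws

For a symmetric 3-tensor $A$, brackets denote contraction. For example, $A[x]$ is a matrix and $A[\Gamma,x]=\sum A_{ijk}\Gamma_{ij}x_k$.

Call a finitely supported law *stable* if its centered version $X$, with covariance $\Gamma$, satisfies the following for all symmetric $B$ and $A$:

$$\Gamma\preceq I,\qquad\operatorname{Var}(X^\top BX)\le\mathbb E|BX|^2,\tag{7}$$

$$\operatorname{Var}\big(A[X,X,X]-3A[\Gamma,X]\big)\le3\,\mathbb E\|A[X]\|_F^2.\tag{8}$$

These conditions are closed. They are also preserved by orthogonal projection, as one sees by composing $B$ and $A$ with the projection.

We show that little side information makes any law stable. Decompositions of this kind with covariance control are due to Eldan [2018]; see also El Alaoui and Montanari [2021]. To reach higher moments, we apply the information bottleneck of Tishby et al. [1999] to coherent states. These states are only a proof device.

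For $x\in\mathbb R^n$, let $|x\rangle$ be the $n$-mode coherent state. Thus

$$a_i|x\rangle=x_i|x\rangle,\qquad[a_i,a_j^\dagger]=\delta_{ij},\qquad\langle x|y\rangle=e^{-|x-y|^2/2}.$$

Let $\chi(\pi)$ be the von Neumann entropy of $\sum_x\pi(x)|x\rangle\langle x|$. It depends only on the weights and the pairwise distances. Write $M^{1/2}\pi$ for the image of $\pi$ under $M^{1/2}$. For $M,W\succeq0$,

$$\chi(\pi)\le L\operatorname{tr}\operatorname{Cov}(\pi)+\tfrac1n,\qquad\chi((M+W)^{1/2}\pi)\le\chi(M^{1/2}\pi)+\chi(W^{1/2}\pi).\tag{9}$$

For the first inequality, center $\pi$ and apply Gibbs' variational principle to $L\sum_ia_i^\dagger a_i$. Its log-partition function is $-n\log(1-\eta)\le1/n$. The second is subadditivity for the states $|M^{1/2}x\rangle\otimes|W^{1/2}x\rangle$.

For $X\sim\pi$, define

$$\Phi(\pi)=\min_U\big\{\tfrac12I(X;U)+\mathbb E\chi(\pi_U)\big\},$$

where $U$ is finite-valued and $\pi_U$ is the conditional law of $X$.

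**Lemma 5.** *The minimum is attained, and every conditional law of a minimizer is stable. Moreover, $\Phi\le\chi\le2\Phi$.*

*Proof.* With $H$ the Shannon entropy, the objective is $\frac12H(\pi)+\mathbb E(\chi-\frac12H)(\pi_U)$. The minimum is attained because the graph of the continuous function $\chi-\frac12H$ on a simplex has compact convex hull. A constant $U$ gives $\Phi\le\chi$. Data processing gives $\chi(\pi)-\mathbb E\chi(\pi_U)\le I(X;U)$, so $\chi\le2\Phi$.

Let $\nu$ be a conditional law of a minimizer, translated to have mean zero, and now let $X\sim\nu$. For a Hermitian polynomial $O$ in $a,a^\dagger$, put $f(x)=\langle x|O|x\rangle$. We claim that

$$\operatorname{Var}f(X)\le N:=\mathbb E\big\|(O-f(X))|X\rangle\big\|^2.\tag{10}$$

Subtract a constant so that $\mathbb Ef=0$. Set $V=\mathbb Ef^2$, $\rho=\mathbb E|X\rangle\langle X|$ and $D=\mathbb E[f(X)|X\rangle\langle X|]$.

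Splitting $\nu$ equally into $(1+\tau f)\nu$ and $(1-\tau f)\nu$ cannot lower the objective. So the second derivative of $\chi-\frac12H$ at $\tau=0$ is nonnegative. Since $H''=-V$, this says $-\chi''\le V/2$.

The operator $D$ is supported on the range of $\rho$. In an eigenbasis of that range, the logarithmic–arithmetic mean inequality gives

$$-\chi''=\sum_{i,j}|D_{ij}|^2\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\ge\sum_{i,j}\frac{2|D_{ij}|^2}{\lambda_i+\lambda_j},$$

where the quotient is read as $1/\lambda_i$ for equal eigenvalues. Cauchy–Schwarz, as in the quantum Cramér–Rao bound, yields

$$V^2=(\operatorname{tr}DO)^2\le(-\chi'')\,\mathbb E\|O|X\rangle\|^2\le\tfrac12V(V+N).$$

This proves (10).

Taking $O=\frac12v^\top(a+a^\dagger)$ gives $N=|v|^2/4$. Taking $O=\sum B_{ij}a_i^\dagger a_j$ gives $N=\mathbb E|BX|^2$. These prove (7). For (8), take

$$O=\tfrac12\big(A[a^\dagger,a^\dagger,a]+A[a^\dagger,a,a]\big)-\tfrac32A[\Gamma,a+a^\dagger].$$

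Then $f(x)=A[x,x,x]-3A[\Gamma,x]$. With $b=a-x$, which annihilates $|x\rangle$,

$$(O-f(x))|x\rangle=\tfrac32A[xx^\top-\Gamma,b^\dagger]|x\rangle+\tfrac12A[x,b^\dagger,b^\dagger]|x\rangle.$$

Its squared norm is $\frac94|A[xx^\top-\Gamma]|^2+\frac12\|A[x]\|_F^2$. Applying (7) to each slice of $A$ gives $\mathbb E|A[XX^\top-\Gamma]|^2\le\mathbb E\|A[X]\|_F^2$. This proves (8). □

### A.2 A fourth-moment bound

**Lemma 6.** *Let $X,X'$ be independent, centered and stable, with covariances $\Gamma,\Gamma'$. Let $P,P'$ be the spectral projections of $\Gamma,\Gamma'$ for intervals $(\gamma/2,\gamma]$ and $(\gamma'/2,\gamma']$. With $\sigma^2=\operatorname{tr}\Gamma\Gamma'$,*

$$\mathbb E\langle PX,P'X'\rangle^4\le6\sigma^4+18\sigma^2.$$

*Proof.* The projections preserve stability and do not increase $\sigma^2$. So assume $X=PX$ and $X'=P'X'$.

Write $\mathsf T=\mathbb EX^{\otimes4}=\mathsf G+\mathsf K$, where $\mathsf G$ is the fourth moment tensor of $N(0,\Gamma)$. Use primes for $X'$. Since $\langle\mathsf G,\mathsf G'\rangle\ge0$,

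$$\mathbb E\langle X,X'\rangle^4\le\langle\mathsf K,\mathsf K'\rangle+\langle\mathsf T,\mathsf G'\rangle+\langle\mathsf G,\mathsf T'\rangle.$$

By (7),

$$\langle\mathsf T,\mathsf G'\rangle=3\mathbb E(X^\top\Gamma'X)^2\le3(\sigma^4+\operatorname{tr}\Gamma'\Gamma\Gamma')\le3(\sigma^4+\sigma^2).$$

The same bound holds for $\langle\mathsf G,\mathsf T'\rangle$.

For a unit vector $e$, put $A=\mathsf K[e]$. By Cauchy–Schwarz and (8),

$$\|A\|_F^2=\mathbb E\big[\langle e,X\rangle\,(A[X,X,X]-3A[\Gamma,X])\big]\le\sqrt3\,\gamma\|A\|_F.$$

Hence $\|\mathsf K[e]\|_F^2\le3\gamma^2$, and likewise for $\mathsf K'$.

By the singular value decomposition, the ranges of $P,P'$ have orthonormal bases with $\langle e_i,e_j'\rangle=m_i\delta_{ij}$ and $m_i\in[0,1]$. In these bases,

$$\langle\mathsf K,\mathsf K'\rangle=\sum m_im_jm_km_l\,\mathsf K_{ijkl}\mathsf K'_{ijkl}.$$

The AM–GM inequality and symmetry give

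$$\sum m_im_jm_km_l\,\mathsf K_{ijkl}^2\le\sum_im_i^4\|\mathsf K[e_i]\|_F^2\le3\gamma^2\operatorname{tr}PP'.$$

By Cauchy–Schwarz, $\langle\mathsf K,\mathsf K'\rangle\le3\gamma\gamma'\operatorname{tr}PP'\le12\sigma^2$. □

### A.3 Covering the large coefficients

A *stable design* $\mu$ is a finite mixture of stable laws. A sample $\omega=(\iota,z)$ records the component $\iota$ and the point $z$. Put $w=z-\mathbb E[z\mid\iota]$. Fix $h=CL^5$ with $C$ large.

**Lemma 7.** *Let $\mu$ be a stable design, $u\ge1$ and $p=u^2/n$. Let $\mathcal Y$ be a finite nonempty set of vectors with $|y|^2\le u$ and $\mathbb E_\mu\langle w,y\rangle^2\le p$. Say that a set $S$ serves $y$ if*

$$\mu(S)\le8p,\qquad\mathbb E_\mu\big[\langle w,y\rangle^2\,\mathbf 1\{|\langle w,y\rangle|>h,\ \omega\notin S\}\big]\le\frac p{32L}.\tag{11}$$

*Then some family of at most $e^{CLu}\log(e|\mathcal Y|)$ sets serves all of $\mathcal Y$.*

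*Proof.* Draw $y$ from an arbitrary law $\pi$ on $\mathcal Y$, and let $U$ be a minimizer from Lemma 5. Take $(y,U)$ independent of $\omega$. By (9), $I(y;U)\le2\chi(\pi)\le2Lu+2$.

Write $y=m_U+X$ with $m_U=\mathbb E[y\mid U]$. Put $\sigma^2=\mathbb E[\langle w,X\rangle^2\mid U,\iota]$ and

$$S_U=\{\omega:\sigma^2>1\ \text{ or }\ |\langle w,m_U\rangle|>1\}.$$

Then $\mathbb E\mu(S_U)\le\mathbb E\sigma^2+\mathbb E\langle w,m_U\rangle^2=\mathbb E\langle w,y\rangle^2\le p$.

Condition on $U$ and $\iota$. Split each of $X,w$ into $O(L)$ dyadic spectral blocks and a remainder with covariance at most $\eta I$. Write $\langle w,X\rangle=Z_0+Z_1$, where $Z_1$ collects the products of two dyadic blocks. Conditionally, $\mathbb EZ_0^2\le4\eta n$. If $\sigma^2\le1$, Lemma 6 and the triangle inequality in $L_4$ give $\mathbb EZ_1^4\le CL^8\sigma^2$.

Suppose $\omega\notin S_U$ and $|\langle w,y\rangle|>h\ge2$. Then one of $|Z_0|,|Z_1|$ is at least $|\langle w,y\rangle|/4$, so

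$$\langle w,y\rangle^2\le16Z_0^2+256Z_1^4/h^2.$$

Therefore the second quantity in (11), with $S=S_U$, has average at most

$$64\eta n+CL^8p/h^2\le p/(256L).$$

Here we used $p\ge1/n$, the choice of $h$, and small $c_0$. By Markov's inequality, $S_U$ serves $y$ with probability at least $3/4$.

Let $q$ be the largest $\pi$-mass served by a single set. If $U$ and $y$ were independent, the probability of being served would be at most $q$. Data processing thus gives $I(y;U)\ge\frac34\log(1/q)-\log2$, so $q\ge e^{-CLu}$.

Apply this repeatedly with $\pi$ uniform on the points not yet served. Each step serves at least an $e^{-CLu}$ fraction of them, which gives the stated count. □

### A.4 Choosing the design

**Lemma 8.** *For each $t\in\mathcal T$ there are a matrix $M\succ0$, a mixture $\mu$ of laws on $\mathcal X$, and a set $N_t\subseteq\mathcal X$ such that:*

1. *$M^{1/2}\mu$ is a stable design.*
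2. *With $\Sigma=\mathbb E_\mu ww^\top$ and $G=\Sigma+\eta I$, we have $G\succeq(t/n)M^{-1}$.*
3. *$\log|N_t|\le CL^2t$, and each $x\in\mathcal X$ has $x'\in N_t$ with $|M^{1/2}(x-x')|^2\le CL^2t$.*

*Proof.* Let $F(M)=\sup_\pi\Phi(M^{1/2}\pi)$, over laws $\pi$ on $\mathcal X$. Start from $M=I$, where $F\le L+1$ by (9).

The matrices $\Sigma$ of mixtures satisfying item 1 form a nonempty compact convex set. Suppose none satisfies item 2. By the minimax theorem, there is $W\succeq0$ with $\operatorname{tr}W=1$ such that all of them satisfy

$$\operatorname{tr}\big(WM^{1/2}(\Sigma+\eta I)M^{1/2}\big)<t/n.$$

Replace $M$ by $M'=M^{1/2}(I+W)M^{1/2}$. Then

$$\det M'\ge2\det M,\qquad\operatorname{tr}M'\le\operatorname{tr}M+2/\eta,\qquad F(M')\le F(M)+2Lt/n.$$

For the last inequality, reuse the minimizing $U$ for $M^{1/2}\pi$. Each of its components satisfies item 1 by Lemma 5. By (9), the entropy $\chi$ of each component grows by at most $Lt/n+1/n$.

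After $m$ replacements, AM–GM gives $2^{m/n}\le1+2m/(n\eta)$. Hence $m\le CnL$. The process therefore stops with items 1 and 2 satisfied and $F=F(M)\le CL^2t$.

Let $N_t$ be a maximal subset of $\mathcal X$ whose pairwise squared $M$-distances exceed $2F+1$. The uniform mixture $\rho$ of the states $|M^{1/2}x\rangle$, $x\in N_t$, has entropy at most $2F$ by Lemma 5. So

$$e^{-2F}\le\operatorname{tr}\rho^2\le1/|N_t|+e^{-2F-1}.$$

This gives $|N_t|\le2e^{2F}$. Maximality gives the covering property. □

### A.5 Proof of Lemma 1

*Step 1: Chaining.* For $x\in\mathcal X$, set $x_{2t^*}=x$. Going down through $\mathcal T$, let $x_t\in N_t$ approximate $x_{2t}$ as in Lemma 8, using a fixed selection rule. Then

$$x=x_1+\sum_{t\in\mathcal T}(x_{2t}-x_t).$$

Fix $t$ and the corresponding $M,\mu,G$. Put $\mathcal E=\{v:v^\top G^{-1}v\le n\}$. By Lemma 8, the increment $x_{2t}-x_t$ lies in $CL\,\mathcal E$. For $t<t^*$, it takes at most $|N_{2t}|$ values.

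*Step 2: Truncated coefficients.* Choose $\mathcal V\subset\mathcal E$ with $|\mathcal V|\le9^n$ and $\mathcal E\subseteq\mathcal V+\frac14\mathcal E$. For $v\in\mathcal V$, let

$$\psi_v=w^\top G^{-1}v=\langle M^{1/2}w,y_v\rangle,\qquad y_v=M^{-1/2}G^{-1}v.$$

Then $\mathbb E\psi_v^2\le n$ and $|y_v|^2\le n^2/t$. Applying (7) in each component gives $\mathbb E\psi_v^4\le2|y_v|^2\mathbb E\psi_v^2\le2n^3$.

For each $u\in\mathcal T$ with $u\le t$, Lemma 7 applies to $M^{1/2}\mu$ and the vectors $(u/n)y_v$. It provides sets $S_{v,u}$ of measure at most $8u^2/n$, from a family of size $e^{CLu}$. Define

$$D_v=\{|\psi_v|>2hn\}\cup\bigcup_{u\le t}\big(\{|\psi_v|>hn/u\}\setminus S_{v,u}\big).$$

The fourth-moment bound and (11) give

$$\mathbb E[\psi_v^2\mathbf 1_{D_v}]\le\frac n{2h^2}+\frac{|\mathcal T|n}{32L}\le\frac n{16}.$$

Put $\tilde\psi_v=\psi_v\mathbf 1_{D_v^c}$.

*Step 3: Correcting the truncation.* We have

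$$v-\mathbb E[\tilde\psi_vw]=\eta G^{-1}v+\mathbb E[\psi_v\mathbf 1_{D_v}w].$$

The first term has Euclidean norm at most $\sqrt{\eta n}$. The second lies in $\frac14\mathcal E$, by Cauchy–Schwarz and $\Sigma\preceq G$.

So every point of $\mathcal E$ is the sum of some $\mathbb E[\tilde\psi_vw]$, a point of $\frac12\mathcal E$, and an error of norm at most $\sqrt{\eta n}$. Iterate this $\lceil L\rceil$ times. Since $G\preceq2I$, every point of $\mathcal E$ is within $C\sqrt{\eta n}$ of a sum

$$\sum_{0\le r<\lceil L\rceil}2^{-r}\,\mathbb E[\tilde\psi_{v_r}w],\qquad v_r\in\mathcal V.$$

Fix one such expansion, scaled by $CL$, for each increment. The total error over all $t$ is at most $CL^2\sqrt{\eta n}\le1/(48\sqrt n)$ for small $c_0$. It therefore lies in $\frac1{48}\mathcal K$.

Enlarge the sample $\omega$ by a second independent draw $z'$ from the same component. Since $\tilde\psi_v$ does not depend on $z'$, we have $\mathbb E[\tilde\psi_vw]=\mathbb E[\tilde\psi_v(z-z')]$.

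*Step 4: Forming layers.* Assign $\omega\notin D_v$ to the least $u\in\mathcal T$ with $|\psi_v(\omega)|>hn/u$, or to $t^*$ if there is none. This splits $\tilde\psi_v$ into pieces bounded by $2hn/u$. The piece at scale $u$ is supported as follows.

- If $u=t^*$, use the whole space, whose measure is $1\le u^2/n$.
- If $u<t^*$ and $u\le t$, use $S_{v,u}$.
- If $t<u<t^*$, use $\{|\psi_v|>n/u\}$, whose measure is at most $u^2/n$. Only $\lceil L\rceil|N_{2t}|\le e^{CL^2u}$ vectors $v$ occur in the fixed expansions.

Each triple $(t,r,u)$ thus gives a layer satisfying (3).

*Step 5: The first point of the chain.* The Kiefer–Wolfowitz theorem gives a law on $\mathcal X$ such that $V=\mathbb Ezz^\top$ satisfies $x^\top V^{-1}x\le n$ on $\mathcal X$. Take $z'=0\in\mathcal X$ and $\psi=z^\top V^{-1}x_1$. Then $x_1=\mathbb E[\psi(z-z')]$, $|\psi|\le n$ and $\mathbb E\psi^2\le n$. Split $\psi$ as in Step 4. For $u<t^*$, use the sets $\{|\psi|>n/u\}$, of which there are at most $|N_1|\le e^{CL^2}$.

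Altogether there are $O(L^3)$ layers, with coefficients bounded by $CL^6n/u$. Translating the design points back by $x_0$ proves the lemma. □

## B Proofs of the estimation guarantees

**Proof of Lemma 2.** The class $\mathcal F$ is a union of at most $d^s$ unit balls of normed spaces of dimension at most $s$. It therefore has a $1/m$-net in the supremum norm of size at most $(3dm)^s$.

Let $g'$ be a net point nearest to the output $g$. Since $f$ and $g$ are both consistent with the answers, $|g'-f|(\omega_i)\le3i/m$ for all $i$. For a fixed $g'$, this has probability at most

$$\exp\Big(-\sum_{i=1}^m\mu\{|g'-f|>3i/m\}\Big)\le\exp\Big(1-\frac m3\,\mathbb E_\mu|g'-f|\Big).$$

A union bound over the net finishes the proof. □

**Proof of Lemma 3.** Put $J=\lceil\log_2(2/\alpha)\rceil$, $\tau=1/(36J)$ and $q_j=2^{J-j}$. A *$q$-union* is a union of $q$ members of $\mathcal S$, with repetitions allowed. For the current estimate $g$, write $\nu(G)=\int_G|f-g|\,d\mu$. We maintain, after $j$ rounds,

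$$\nu(G)\le q_j\alpha\Big(\frac12+\frac j{2J}\Big)\quad\text{for every $q_j$-union }G.\tag{12}$$

This holds for $j=0$ and $g=0$, because $\nu(\Omega)\le1$. The case $j=J$ is the claim. Assume (12) for some $j<J$, and write $q=q_j$.

*Step 1: Locating the error.* Draw $m=\lceil C\tau^{-2}\alpha^{-1}\log(8J|\mathcal S|/\delta)\rceil$ fresh samples. Probe the $i$th with accuracy $2\tau i/m$, obtaining $y_i$. Set

$$\hat\nu(G)=\frac2m\#\{i:\omega_i\in G,\ |y_i-g(\omega_i)|>2i/m\}.$$

For accurate probes, the count lies between $Z_-$ and $Z_+$, where

$$Z_\pm=\#\{i:\omega_i\in G,\ |f-g|(\omega_i)>(1\mp\tau)2i/m\}.$$

These are sums of independent indicators. Since $|f-g|\le2$, every $q$-union satisfies

$$\frac{m\nu(G)}{2(1+\tau)}-1\le\mathbb EZ_-\le\mathbb EZ_+\le\frac{m\nu(G)}{2(1-\tau)}\le mq\alpha.$$

Each count deviates from its mean by more than $\tau mq\alpha$ with probability at most $2e^{-\tau^2mq\alpha/3}$. There are at most $|\mathcal S|^q$ unions. So, outside an event of probability $\delta/(2J)$, all of them satisfy $|\hat\nu(G)-\nu(G)|\le4\tau q\alpha$.

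Let $\hat G$ maximize $\hat\nu$ among $q$-unions, and let $M$ be the maximum of $\nu$ over them. Then $\nu(\hat G)\ge M-8\tau q\alpha$.

*Step 2: Refitting.* If $\mu(\hat G)>0$, run Fit under $\mu(\cdot\mid\hat G)$ with accuracy $\tau\alpha/p$ and failure probability $\delta/(2J)$. Replace $g$ on $\hat G$ by the result. Since $\mu(\hat G)\le qp$, the new error on $\hat G$ is at most $\tau q\alpha$.

*Step 3: The invariant.* Let $G$ be a $(q/2)$-union. Split the $3q/2$ sets forming $G\cup\hat G$ into three equal groups. Any two groups together have $\nu$-mass at most $M$, and every point is covered by at least two of the three pairs. Hence $\nu(G\cup\hat G)\le3M/2$.

The new error on $G$ is therefore at most

$$\nu(G\cup\hat G)-\nu(\hat G)+\tau q\alpha\le\frac M2+9\tau q\alpha=\frac q2\Big(\frac Mq+\frac\alpha{2J}\Big).$$

This is (12) for $j+1$.

In each round, Step 1 has price at most $m(1+\log m)/(2\tau)$, and Step 2 has price $\widetilde{\mathcal O}(sp/\alpha)$. □

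**Proof of Lemma 4.** Let $f(x)=(x-x_0)^\top\theta^\star/\Delta$. Since $|v^\top\theta^\star|\le\Delta$ on $\mathcal K$, (4) and Lemma 3 give

$$|\hat f(x)-f(x)|\le\frac1{48}+\sum_j\Lambda\frac n{u_j}\alpha_j\le\frac1{24}\qquad(x\in\mathcal B).$$

Thus (5) keeps every maximizer. Each kept action has $f$-value within $\frac1{12}+\frac2{24}=\frac16$ of the maximum.

By (3), layer $j$ has price

$$\widetilde{\mathcal O}\Big(\frac{\Lambda u_j+s\Lambda u_j^2/n}{\alpha_j}\Big)=\widetilde{\mathcal O}(n+su_j)=\widetilde{\mathcal O}(n+s\sqrt n).$$

Give each layer sampling failure probability $\delta/(2\Lambda)$, and apply (2) with $\delta/2$. □

## C Proof of cumulative regret

**Proof of Theorem 1.** By (1), passing to the net loses at most $1/T$ per query. With probability at least $1-\delta$, all $K$ calls to Shrink succeed. By induction, $\mathcal B_k$ then contains a best action of the net, and all its actions are within $\Delta_k$ of that best.

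By Lemma 4, the regret of epoch $k$ against the net is at most

$$\Delta_k\cdot\frac{C(d+s\sqrt d)}{\Delta_k}\log^C(2dK/\delta).$$

An interrupted epoch costs no more. After the last epoch, the gap against the net is at most $\Delta_{K+1}\le1/T$. Summing over epochs proves the high-probability bound. The expectation bound follows from $R(T)\le2T$. □

**Proof of Theorem 2.** For a $2s$-sparse vector $e$ and uniform signs $\omega$, Khintchine's inequality gives

$$\|e\|_1\le\sqrt{2s}\,|e|\le2\sqrt s\,\mathbb E|\omega^\top e|.\tag{13}$$

Run all subroutines with total failure probability at most $1/(2T)$.

*Part 1.* As in Hu et al. [2026a], we explore new coordinates with random signs while holding the learned ones fixed. Maintain a set $W\subseteq[d]$, a scale $\Delta$, and a set $\mathcal B$ of sign vectors on $W$, extended by zero. The invariants are:

- $\|\theta^\star_{W^c}\|_1\le\Delta$,
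- the best mean in $\mathcal B$ is $\|\theta^\star_W\|_1$, and all means in $\mathcal B$ are within $\Delta$ of it.

They hold initially with $W=\emptyset$, $\mathcal B=\{0\}$ and $\Delta=1$.

In each epoch, fix $x_0\in\mathcal B$. Run Fit with accuracy $1/(4\sqrt s)$ on the pairs $(x_0+\omega,x_0)$, where $\omega$ has uniform signs on $W^c$. By (13), this gives an $s$-sparse $\hat\theta$, supported on $W^c$, with $\|\hat\theta-\theta^\star_{W^c}\|_1\le\Delta/2$. Put $W'=W\cup\operatorname{supp}\hat\theta$. The $\ell_1$ mass of $\theta^\star$ outside $W'$ is at most $\Delta/2$.

Extend $\mathcal B$ by all sign patterns on $W'\setminus W$. The means in the extended set differ by at most $3\Delta$. Applying Shrink at scale $3\Delta$ restores the invariants for $W'$ and $\Delta/2$.

Every query in the epoch has gap at most $3\Delta$. So the epoch has regret $\widetilde{\mathcal O}(s^{3/2}+|W'|+s\sqrt{|W'|})$. Run $K=\lceil\log_2(2T)\rceil$ epochs, so that $|W'|\le sK$ throughout. Then commit to any surviving action, whose gap is at most $1/T$.

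*Part 2.* Assume $T\ge s^{3/2}$, since otherwise the bound $2T$ suffices. Put $\varepsilon=s^{3/4}/\sqrt T$. Run Fit on the pairs $(\omega/2,0)$ with $\Delta=1$ and accuracy $\varepsilon/\sqrt s$. This takes $\widetilde{\mathcal O}(s^{3/2}/\varepsilon)$ queries, and (13) gives $\|\hat\theta-\theta^\star\|_1\le4\varepsilon$.

Committing to a best action for $\hat\theta$ costs at most $8\varepsilon T$. The total is $\widetilde{\mathcal O}(s^{3/4}\sqrt T)$. Use Q-SLED instead when its bound is smaller. □

## D Proof of the lower bounds

*Step 1: Signals and decoys.* Take $m$ disjoint blocks of $b$ coordinates. In block $i$, let $v_i$ be a uniformly random signed coordinate vector. Let $\xi_i$ be uniform on $\{0,1\}$. All these choices are independent. For $\Delta\le1/4$, put

$$\phi=\frac\Delta m\sum_i\xi_iv_i,\qquad\phi'=\frac\Delta m\sum_i(1-\xi_i)v_i,\qquad\theta^\star=\theta_0+\phi.$$

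Let $\mathcal A_0$ consist of the points of $[-1,1]^d$ whose restriction to each block has $\ell_1$ norm at most one. We use the following instances.

| Case | $m$ | $b$ | $\mathcal A$ | $\theta_0$ |
|---|---|---|---|---|
| (a) | $s$ | $\lfloor d/m\rfloor$ | $\mathcal A_0$ | $0$ |
| (b) | $s-1$ | $\lfloor(d-1)/m\rfloor$ | $\operatorname{conv}\big(\{x\in\mathcal A_0:x_d=1\}\cup[-\frac12,\frac12]^d\big)$ | $e_d/4$ |
| (c) | $s$ | $1$ | $\mathcal A_0=[-1,1]^d$ | $0$ |
| (d) | $s$ | $\lfloor d/m\rfloor$ | $\sqrt m\,B_2^d$ | $0$ |

In (b), the blocks avoid coordinate $d$. In (d), dividing actions by $\sqrt m$ and multiplying parameters by $\sqrt m$ gives the unit ball. Every action satisfies $\sum_i(x^\top v_i)^2\le m$. So the means under both $\theta^\star$ and $\theta^\star+\phi'$ lie in $[-\frac12,\frac12]$.

Put $B=\max\{mb,m\sqrt{mb}\}$, except that $B=m\sqrt{mb}$ in (d). Put $D'=\min\{T,B\}$, except that $D'=\min\{T,B,m^{3/4}\sqrt T\}$ in (b). In each case $D'\ge cD$. We may assume $T\le d^3$: counting only the first $d^3$ rounds does not increase regret, and it leaves $D'$ unchanged because $B\le d^{3/2}$.

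*Step 2: Decoys are hard to hit.* Let $\bar R$ be the expected regret under this prior, and put $\varepsilon_t=\mathbb E|x_t^\top\phi'|$. Given $\xi$ and $\phi$, the vectors $v_i$ with $\xi_i=0$ are independent and uniform, and they are independent of $x_t$. For a fixed $x$ with restriction $\bar x$ to the blocks, first and second moments give

$$\mathbb E\big[|x^\top\phi'|\,\big|\,\xi,\phi\big]\le\frac\Delta m\min\Big\{\frac{\|\bar x\|_1}b,\frac{|\bar x|}{\sqrt b}\Big\}.$$

This is at most $\Delta m/B$ in (a), (c) and (d).

In (b), fix for each action a convex representation that puts weight $\lambda$ on the small cube. The bound becomes $\Delta m/B+\lambda\Delta/\sqrt m$. The action has $x_d\le1-\lambda/2$ and $x^\top\phi\le\|\phi\|_1$, so its gap is at least $\lambda/8$. Therefore

$$\sum_t\varepsilon_t\le\frac{T\Delta m}B+\frac{8\Delta\bar R}{\sqrt m}\,\mathbf 1_{\text{case (b)}}.\tag{14}$$

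*Step 3: Information per query.* Write $v=(v_i)_i$. Let $QE$ be the learner's full state, including its classical record, where $Q$ consists of the control and reward qubits. Operations between queries cannot increase $I(\xi;QE\mid v)$.

Compare query $t$ with the same query made to the oracle for $\theta^\star+\phi'$. That oracle depends only on $v$ and the recorded action, so it leaves the information unchanged. The rotation (6) is 1-Lipschitz in $r\in[-\frac12,\frac12]$. Hence the two resulting joint states are within trace distance $\varepsilon_t$. They also agree after tracing out $Q$.

In the identity

$$I(\xi;QE\mid v)=I(\xi;E\mid v)+H(Q\mid Ev)-H(Q\mid Ev\xi),$$

the first term is therefore the same for both states. The Alicki–Fannes–Winter inequality [Winter, 2016] states that, at trace distance at most $\varepsilon\le1$, a conditional entropy $H(Q\mid\cdot)$ changes by at most

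$$2\varepsilon\log\dim Q+(1+\varepsilon)\,h_2\big(\tfrac\varepsilon{1+\varepsilon}\big),$$

where $h_2$ is the binary entropy. Since $\dim Q=4$, at all times

$$I(\xi;QE\mid v)\le I_*:=C\sum_t\varepsilon_t\log(e/\varepsilon_t).\tag{15}$$

*Step 4: Reward requires information.* Since $\mathbb Ex_t^\top\phi'=0$,

$$\mathbb Ex_t^\top\phi=\frac\Delta m\,\mathbb E\sum_i(x_t^\top v_i)\,\mathbb E[2\xi_i-1\mid x_t,v].$$

Pinsker's inequality, independence of the $\xi_i$, and data processing give

$$\sum_i\mathbb E\big(\mathbb E[2\xi_i-1\mid x_t,v]\big)^2\le2\sum_iI(\xi_i;x_t,v)\le2I_*.$$

By Cauchy–Schwarz, $\mathbb Ex_t^\top\phi\le\Delta\sqrt{2I_*/m}$.

The action $\sum_i\xi_iv_i$, with $e_d$ added in (b), maximizes $x^\top\theta_0$ and has $\mathbb Ex^\top\phi=\Delta/2$. Thus

$$\bar R\ge T\Delta\Big(\frac12-\sqrt{2I_*/m}\Big).\tag{16}$$

*Step 5: Choosing the gap.* Put $\ell=\log(2T)$ and $\Delta=c_1D'/(T\ell)$, with $c_1$ a small constant. Suppose that $\bar R\le T\Delta/4$. Then $\bar R\le D'$, and (14) gives $\sum_t\varepsilon_t\le9c_1m/\ell$.

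Apply $\varepsilon\log(e/\varepsilon)\le\varepsilon\log(1/a)+a$ in (15), with $a=c_1/T$. This gives $I_*\le Cc_1\log(1/c_1)\,m<m/32$ for small $c_1$. Now (16) gives $\bar R>T\Delta/4$, a contradiction.

Hence $\bar R>c_1D'/(4\ell)\ge cD/\log(2d)$. Some parameter in the support of the prior has at least this expected regret. □
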